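# Exact rates and sharp thresholds for variable selection with solo spike and slab priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Solo spike and slab priors give closed-form posterior inclusion probabilities in high dimensional linear regression. We determine when these probabilities are strongly selection consistent. We find an explicit deterministic exponent $\Lambda$, negligible only at the boundary, whose sign decides whether the posterior probability of the true model tends to one or to zero. In the first case $\Lambda$ is the exact rate of convergence. The result covers fixed designs and Gaussian designs with arbitrary covariance, provided that $\log p$ is small relative to an effective sample size. It needs no sparsity assumption. It yields thresholds with exact constants for independent covariates and for factor models of any strength, including cases with more active covariates than observations. It also shows that the consistency theorem of Chen and Walker (2019) is false as stated, and replaces it.

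**Keywords and phrases:** Bayesian variable selection, spike and slab priors, strong selection consistency, ridge regression, sharp threshold.

**Contents:** 1. Introduction. 2. The model. 3. Posterior inference. 4. Main results. 5. Examples. 6. Strategies for tuning parameters. 7. Discussion. Appendix A. References.

## 1. Introduction

We study the linear model

$$Y=X\beta^*+\sigma\epsilon,\tag{1}$$

where $X$ is $n\times p$ with $p\ge n$, the noise level $\sigma>0$ is unknown, and $\epsilon$ is standard normal unless stated otherwise. The aim is to recover the support $S^*$ of $\beta^*$, whose size is $s<p$.

The cheapest frequentist selectors threshold one statistic per covariate. Sharp constants are known in sequence models [1, 9], and thresholds for marginal regression with independent covariates are studied in [7, 10]. For correlated covariates, ridge and minimum norm estimates are used in [16, 18]. The closest work to ours is that of Wang, Nguyen, Dutta and Roy [17], whose ridge partial correlation is closely related to the statistic studied here. The guarantees in [17, 18] are sufficient conditions with unspecified constants. They also require the condition number of the covariance matrix to be $o(n^{1/5})$, which excludes equicorrelated covariates.

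Exact asymptotics for ridge regression form a second line of work. Han and Xu [11] compare the estimator with a Gaussian sequence model when $p\asymp n$ and the covariance is well conditioned. Their comparison concerns Lipschitz functions and has accuracy about $n^{-1/4}$, whereas selection depends on extreme coordinates at the scale $\sqrt{\log p/n}$. Central limit theorems for one linear functional appear in [13]. The dimension-free results of [5, 14] concern prediction risk.

In the Bayesian literature, strong selection consistency of joint spike and slab posteriors is known under sparsity and restricted eigenvalue type conditions [2, 15, 19]. These posteriors range over $2^p$ models. Chen and Walker [4] avoid the search by placing the spike and slab prior on one coefficient at a time, with a Gaussian prior on the others. Their Theorem 2 asserts strong selection consistency for fixed $s$, bounded Gram eigenvalues and weak correlation between active and inactive covariates. The eigenvalue condition forces $p=O(n)$, because the standardized Gram matrix has trace $p$ and rank at most $n$.

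We replace that theorem by a two-sided result with an exact rate. It applies under the conditions of [4] and far outside them: $p$ may be nearly exponential in $n$, the spectrum may be unbounded, and $s$ may exceed $n$. The main step is a simultaneous Gaussian representation of all $p$ selection statistics at the scale of their maximum. To our knowledge, no earlier result for this posterior, or for selection by ridge statistics, locates the threshold under a general covariance.

Section 2 describes the model and Section 3 the posterior. Section 4 states the main results, which Section 5 evaluates for specific designs. Section 6 treats tuning and Section 7 concludes. Proofs are in the Appendix.

## 2. The model

All quantities may depend on $n$. Let $x_j$ be the $j$th column of $X$ and $X_{[-j]}$ the remaining columns. The $j$th working model of [4] is

$$
\begin{aligned}
&Y\mid\beta,\sigma^2\sim\mathcal N(X\beta,\sigma^2I),\qquad \beta_{-j}\mid\sigma^2\sim\mathcal N(0,\sigma^2\tau^2I),\\
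&\beta_j\mid Z_j=k,\sigma^2\sim\mathcal N(0,\sigma^2\tau_k^2)\quad(k=0,1),\qquad \Pi(Z_j=1)=q.
\end{aligned}\tag{2}
$$

As in the theory of [4], the prior density of $\sigma^2$ is proportional to $1/\sigma^2$. Write $\lambda=\tau^{-2}$, $L=\log p$, $\pi_j=\Pi(Z_j=1\mid Y)$ and $T_j=1\{j\in S^*\}$. For a fixed cut-off $c\in(0,1)$, the selected model is $\hat S=\{j:\pi_j>c\}$.

Define the posterior odds of error and the posterior probability of the true model by

$$K_j=\frac{\Pi(Z_j\ne T_j\mid Y)}{\Pi(Z_j=T_j\mid Y)},\qquad K=\sum_jK_j,\qquad \Pi_n=\prod_j\Pi(Z_j=T_j\mid Y).$$

Then

$$e^{-K}\le\Pi_n\le(1+K)^{-1}.\tag{3}$$

Strong selection consistency means $\Pi_n\to1$ in probability. Equivalently, the sum of the marginal error probabilities tends to zero, and this sum is the quantity bounded in [4].

We consider two kinds of design.

- **(F)** $X$ is deterministic, with nonzero columns.
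- **(G)** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ and independent of $\epsilon$. Here $\Sigma$ is any positive semidefinite matrix with positive diagonal.

Rescaling $Y$ does not change $\pi_j$. Centring the data amounts to rotating the rows and deleting one, so that $n-1$ replaces $n$. This causes no difficulty, since the proofs use the exponent $n/2$ in (4) only up to a factor $1+o(1)$. Rescaling the columns under (G) is covered by Proposition 1.

Error terms indexed by covariates are uniform in those indices. The constant $C$ may change from line to line.

## 3. Posterior inference

Put $R=(XX^T+\lambda I)^{-1}$ and $R_j=(X_{[-j]}X_{[-j]}^T+\lambda I)^{-1}$, and define

$$\hat H=X^TRX,\qquad \hat\beta=X^TRY,\qquad \hat\omega=Y^TRY,\qquad \hat h_j=\hat H_{jj},$$

$$\hat a_j=\frac{\lambda\hat h_j}{1-\hat h_j},\qquad V_j=\frac{\sqrt n\,\hat\beta_j}{\sqrt{\hat\omega\,\hat h_j(1-\hat h_j)}}.$$

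The first lemma expresses the posterior odds of [4] through the ridge estimate $\hat\beta$. Similar algebra appears in [17].

**Lemma 1.** *Let $w_{kj}=\hat a_j\tau_k^2/(1+\hat a_j\tau_k^2)$. Then*

$$\log\frac{\pi_j}{1-\pi_j}=\log\frac q{1-q}-\frac12\log\frac{1+\hat a_j\tau_1^2}{1+\hat a_j\tau_0^2}+\frac n2\log\frac{n+(\hat h_j-w_{0j})V_j^2}{n+(\hat h_j-w_{1j})V_j^2}.\tag{4}$$

*If $\tau_1>\tau_0$, the right side is increasing in $V_j^2$.*

We next define a Gaussian counterpart of $V$. Under (F), let

$$H=\hat H,\qquad \omega=\beta^{*T}H\beta^*+\sigma^2\operatorname{tr}R,\qquad \Omega=\sigma^2X^TR^2X,$$

$$m=\min\Big\{n,\frac{\omega}{\sigma^2\max_j\|R_j\|}\Big\},\qquad \nu=\frac nm.$$

Under (G), put $H_\kappa=\kappa\Sigma(I+\kappa\Sigma)^{-1}$, let $t>0$ be the unique solution of $\lambda t+\operatorname{tr}H_t=n$, and let

$$H=H_t,\qquad W=H-H^2,\qquad m=n-\operatorname{tr}H^2=\lambda t+\operatorname{tr}W,$$

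$$\omega=t\sigma^2+\beta^{*T}H\beta^*,\qquad v=t\sigma^2+\beta^{*T}W\beta^*,\qquad \Omega=\frac vmW,\qquad \nu=\max\Big\{1,\frac{nv}{m\omega}\Big\}.$$

We call $m$ the effective sample size. In both cases put $h_j=H_{jj}$, $a_j=\lambda h_j/(1-h_j)$ and

$$\beta^\circ\sim\mathcal N(H\beta^*,\Omega),\qquad U_j=\frac{\sqrt n\,\beta_j^\circ}{\sqrt{\omega h_j(1-h_j)}},\qquad \mu_j=\mathbb EU_j.\tag{5}$$

Under (G), $\beta^\circ$ is the sequence model estimator of [11].

The next lemma is a resolvent estimate of a familiar type [5, 12, 14]. We prove the version we need directly. Write $\|u\|_W^2=u^TWu$.

**Lemma 2.** *Let $X$ have independent $\mathcal N(0,\Sigma)$ rows, for any positive semidefinite $\Sigma$. Suppose $\delta=\sqrt{L/m}\to0$, and let $z\sim\mathcal N(0,I_n)$ be independent of $X$.*

*(a) $\hat\omega/\omega=1+o_P(1)$ and $z^TRz/t=1+o_P(\delta)$.*

*(b) Uniformly over $u,u'$ in any deterministic family of at most $p+1$ vectors,*

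$$u^T(\hat H-H)u'=O_P(\delta)\|u\|_W\|u'\|_W,$$

$$\frac mt\,u^TX^TR^2Xu'-u^TWu'=o_P(1)\|u\|_W\|u'\|_W.$$

The key to the paper is the following representation.

**Lemma 3.** *Assume (F) or (G), and $L=o(m)$. Then $\operatorname{Var}U_j\le\nu\le n/m$ and $\hat a_j/a_j=1+o_P(1)$. On an enlarged probability space there are a $\sigma$-field $\mathcal F$ and a vector $G$, centred Gaussian given $\mathcal F$, such that*

$$V_j=(1+o_P(1))(\mu_j+G_j)+o_P(\sqrt{\nu L}),$$

$$\operatorname{Cov}(G_j,G_k\mid\mathcal F)=\operatorname{Cov}(U_j,U_k)+o_P(\nu).$$

## 4. Main results

Define the prior penalty for covariate $j$ and the overall scale by

$$\ell_j=\log\frac{1-q}q+\frac12\log(a_j\tau_1^2),\qquad N=\max_j\ell_j+\nu L.$$

**Condition 1.** *Dimension: $\log p=o(m)$.*

**Condition 2.** *Prior parameters: $q\le1/2$, $\ \tau_0^2\max_ja_j\to0$, $\ \tau_1^2\min_ja_j\to\infty$ and $\max_j\ell_j=o(n)$.*

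Let $\iota_j=1-2T_j$, and set

$$f(x)=\log\sum_{j=1}^p e^{\iota_j(x_j^2/2-\ell_j)},\qquad f_\infty(x)=\max_j\iota_j(x_j^2/2-\ell_j),$$

$$\Lambda=\mathbb Ef(U),\qquad \Lambda_\infty=\mathbb Ef_\infty(U).\tag{6}$$

**Theorem 1.** *Assume (F) or (G), and Conditions 1 and 2.*

*(i) If $\max_{j\notin S^*}\mu_j^2=O(N)$, then*

$$\log K=\Lambda+o_P(N),\qquad \log\max_jK_j=\Lambda_\infty+o_P(N).$$

*Moreover $f(U)=\Lambda+o_P(N)$ and $f_\infty(U)=\Lambda_\infty+o_P(N)$.*

*(ii) If $\max_{j\notin S^*}\mu_j^2/N\to\infty$, then $\Lambda/N$ and $\Lambda_\infty/N$ tend to infinity, and so does $N^{-1}\log\max_jK_j$ in probability.*

One of the two cases holds along a further subsequence of every subsequence. The theorem therefore imposes nothing on $\beta^*$ or on the correlations beyond Conditions 1 and 2.

These conditions follow from those of [4]. There $\|x_j\|^2=n$, $\lambda\ge n/C$ and $\|X\|^2\le Cn$. Hence $\|R_j\|\le1/\lambda$ and $R\succeq I/(\lambda+Cn)$, which give $m\asymp n$ and $a_j\asymp n$. Conditions 1 and 2 then follow from the assumptions made in [4] on $p,q,\tau_0,\tau_1$. Under (G) we have $m\ge n(1-\|H\|)$, so Condition 1 reduces to $\log p=o(n)$ whenever $\|H\|$ stays away from one. Section 5 includes cases with $\|H\|\to1$.

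**Theorem 2.** *Assume (F) or (G), and Conditions 1 and 2.*

*(i) If $\limsup\Lambda/N<0$, then strong selection consistency holds, at the exact rate*

$$1-\Pi_n=\exp\{\Lambda(1+o_P(1))\}.$$

*(ii) If $\liminf\Lambda/N>0$, then $\Pi_n\to0$ in probability.*

*(iii) $\mathbb P(\hat S=S^*)$ tends to one if $\limsup\Lambda_\infty/N<0$, and to zero if $\liminf\Lambda_\infty/N>0$.*

A convenient sufficient condition uses only the means in (5).

**Corollary 1.** *In the setting of Theorem 2, suppose $s\ge1$ and $\ell_j\sim\ell$ uniformly. If, for a fixed $\alpha\in(0,1)$,*

$$\max_{j\notin S^*}|\mu_j|+\sqrt{2\nu L}\le(1-\alpha)\sqrt{2\ell},\qquad \min_{j\in S^*}|\mu_j|-\sqrt{2\nu\log s}\ge(1+\alpha)\sqrt{2\ell},$$

*then $1-\Pi_n\le e^{-\alpha\ell}$ with probability tending to one.*

For Gaussian designs the errors need not be Gaussian, independent or light tailed.

**Proposition 1.** *Under (G), Theorems 1 and 2 and their consequences remain true, with the same $\Lambda$ and $\Lambda_\infty$, after either or both of the following changes.*

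*(a) $\epsilon$ is any random vector independent of $X$ with $\|\epsilon\|^2/n\to1$ in probability.*

*(b) $\Sigma$ has unit diagonal, and the posterior is computed after rescaling each column of $X$ to squared length $n$.*

## 5. Examples

### 5.1. A counterexample to Theorem 2 of [4]

Let $x_1,\dots,x_{n-1}$ be orthogonal and centred, with squared length $n$. Add $x_n=(x_2+x_3)/\sqrt2$ and $x_{n+1}=(x_4+x_5)/\sqrt2$, so that $p=n+1$. Take

$$S^*=\{1\},\quad \beta_1^{*2}=\sigma^2=\tfrac12,\quad \tau^2=4/n,\quad \tau_0^2=n^{-3},\quad \tau_1^2=n,\quad q=1/p.$$

The active covariate is orthogonal to all the others, and the nonzero eigenvalues of $X^TX/n$ are 1 and 2. All the conditions of [4] hold.

Here $\omega\to4/5$ and $N\asymp\log n$. For $6\le j\le n-1$ we have $h_j=4/5$, $\Omega_{jj}=8/(25n)$ and $\ell_j=2\log n$. The corresponding $U_j$ are independent and centred, with variance tending to $5/2$. Hence $\Lambda_\infty\ge(\tfrac12-o(1))\log n$, and Theorem 2 gives

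$$\Pi_n\to0,\qquad \mathbb P(\hat S=S^*)\to0.$$

The argument in [4] adds $p$ stochastic bounds that are not uniform in $j$. This example shows that the step cannot be repaired under the stated conditions.

### 5.2. Independent covariates and factor models

Write $B=\|\beta^*\|^2$, and consider two instances of (G).

- **(I)** $\Sigma=I$ and $(p-n)/L\to\infty$. Let $\gamma^2$ be the unique positive solution of
$$\gamma^2=\sigma^2+\frac{B\gamma^2}{\gamma^2+nB/p}.$$
- **(II)** $\Sigma=\theta I+FF^T$ with $\theta>0$, $p/n\to\infty$ and $\lambda=O(\theta p)$. Let $P$ be the projection onto the column space of $F$, and put $\varrho=p\max_jP_{jj}$. Assume $\varrho s=o(n)$ and $\varrho^2s=o(nL)$. Let $\gamma^2=\sigma^2/\theta+B$.

**Theorem 3.** *Assume (I) or (II), $s\ge1$ and $\log(p-s)\sim L=o(n)$. Then Condition 1 holds. Fix $\alpha\in(0,1)$ and put*

$$\beta_c=\frac{\gamma}{\sqrt n}\big(\sqrt{2\log p}+\sqrt{2\log s}\big).$$

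*(a) Suppose $\min_{j\in S^*}|\beta_j^*|\ge(1+\alpha)\beta_c$. Let the prior satisfy Condition 2 with $\ell_j\sim(1+\alpha)L$, and in case (I) take $\tau^2=B/(p\sigma^2)$. Then $1-\Pi_n=p^{-\alpha+o_P(1)}$.*

*(b) Suppose $\max_j|\beta_j^*|\le(1-\alpha)\beta_c$. Then $\Pi_n\to0$ in probability and $\mathbb P(\hat S=S^*)\to0$, for every prior satisfying Condition 2.*

Case (II) places no condition on the singular values of $F$. Weak and strong factors may coexist, and in contrast with [6] they are not estimated. Equicorrelation $\rho$ corresponds to $\theta=1-\rho$ and $\varrho=1$. When $B=o(\sigma^2/\theta)$, the threshold $\beta_c$ is that of the Gaussian sequence model with noise variance $\sigma^2/(\theta n)$; see [1].

Case (I) reaches beyond sparsity. Let $p=n+k$ with $k\sim c_0n/\log n$, let $s=n+\lfloor k/2\rfloor$, let the nonzero coefficients be $\pm1$, and fix $\sigma$. The equation for $\gamma$ reads

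$$\gamma^4-(\sigma^2+Bk/p)\gamma^2-\sigma^2nB/p=0.$$

Thus $\gamma^2\sim k$ and $\beta_c^2\to8c_0$. If $c_0<1/8$, the posterior identifies the true model although it has more covariates than there are observations. If $c_0>1/8$, it fails for every prior satisfying Condition 2.

### 5.3. Autoregressive covariates

Assume (G) with unit diagonal, $\|\Sigma\|=o(p/n)$ and $L=o(n)$. The inequality $n>\operatorname{tr}H\ge tp/(1+t\|\Sigma\|)$ gives $t\|\Sigma\|\to0$. Hence $m\sim n$ and $0\preceq t\Sigma-H\preceq o(1)\,t\Sigma$. By the Cauchy–Schwarz inequality,

$$\mu_j/\sqrt n=\operatorname{corr}(X_{1j},Y_1)+o(1).$$

If some inactive covariate has correlation with the response bounded away from zero, Theorem 1(ii) shows that selection fails for every prior satisfying Condition 2. This happens for $\Sigma_{jk}=2^{-|j-k|}$ when $p/n\to\infty$, $\sigma$ is fixed, and there are finitely many fixed positive coefficients.

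## 6. Strategies for tuning parameters

The slab variance must be compared with $1/a_j$, which can be far larger than $1/n$. In case (II) with $\tau^2=1/n$, the proof of Theorem 3 gives $a_j\asymp n^2/p$. The choice $\tau_1^2=n$ recommended in [4] therefore violates Condition 2 once $p\gtrsim n^3$. In contrast,

$$\tau^2=\frac1n,\qquad \tau_0^2=\frac1{n^2},\qquad \tau_1^2=\frac{p^{1+2\alpha}}{n^2},\qquad q=\frac1p$$

satisfies Condition 2 with $\ell_j=(1+\alpha)L+O(1)$. Whenever $\theta\gtrsim n/p$, this choice attains the threshold of Theorem 3(a) without knowledge of $\sigma$, $s$, $\theta$ or $F$.

When $p\asymp n$, the variance of $U_j$ can exceed one, as in Section 5.1. Corollary 1 then asks for $\ell>\nu L$, and $q=1/p$ may be too large. In case (I), the value $\tau^2=B/(p\sigma^2)$ makes this variance equal to one and also minimizes the threshold. It depends on the unknown signal-to-noise ratio.

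## 7. Discussion

Theorem 2 decides strong selection consistency of the solo posterior except on the boundary $\Lambda=o(N)$. Its negative statements concern this procedure and are not information-theoretic bounds. In particular, joint posteriors can succeed for the design of Section 5.3. The treatment of random designs uses Gaussian rows, and we do not treat data-dependent hyperparameters.

## Appendix A: Proofs

**Proof of Lemma 1.** Given $Z_j=k$ and $\sigma^2$, the vector $Y$ is centred normal with covariance $\sigma^2C_k$, where $C_k=(\lambda R_j)^{-1}+\tau_k^2x_jx_j^T$. The marginal likelihood is therefore proportional to $(\det C_k)^{-1/2}(Y^TC_k^{-1}Y)^{-n/2}$. The Sherman–Morrison formula gives

$$\lambda x_j^TR_jx_j=\hat a_j,\qquad Rx_j=(1-\hat h_j)R_jx_j,\qquad Y^TR_jY=\hat\omega+\frac{\hat\beta_j^2}{1-\hat h_j}.$$

Hence $\det C_k\propto1+\hat a_j\tau_k^2$, and

$$Y^TC_k^{-1}Y=\lambda Y^TR_jY-\frac{(\lambda x_j^TR_jY)^2}{\hat a_j+\tau_k^{-2}}=\lambda\hat\omega\{1+(\hat h_j-w_{kj})V_j^2/n\}>0.$$

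This proves (4). Monotonicity follows by differentiation. ∎

**Proof of Lemma 2.** Put $W_\kappa=H_\kappa-H_\kappa^2$. Working with eigenvalues, one checks that

$$\frac{\partial H_\kappa}{\partial\log\kappa}=W_\kappa,\qquad e^{-|x|}W\preceq W_{te^x}\preceq e^{|x|}W.\tag{7}$$

*Step 1: two determinant formulas.* Fix $u\in\mathbb R^p$ and $\varsigma\ge0$. Let $y=Xu+\varsigma z$, $D=\det(XX^T+\lambda I)$ and

$$\Phi(\kappa)=\lambda\kappa+\log\det(I+\kappa\Sigma)-n\log\kappa,\qquad \psi(\kappa)=\kappa\varsigma^2+u^TH_\kappa u.$$

We use the Gaussian integral for negative moments of a determinant, a standard device in random matrix theory [8]. For real $r$,

$$D^{-1/2}e^{-r^2y^TRy/2}=(2\pi)^{-n/2}\int e^{-\lambda\|\phi\|^2/2-\|X^T\phi\|^2/2+ir\phi^Ty}\,d\phi.$$

If $\|\phi\|^2=\kappa$, then $X^T\phi\sim\mathcal N(0,\kappa\Sigma)$. The integrand thus has expectation $e^{-\lambda\kappa/2}\det(I+\kappa\Sigma)^{-1/2}e^{-r^2\psi(\kappa)/2}$. Polar coordinates and uniqueness of Laplace transforms give, for every Borel set $\mathcal A$,

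$$\mathbb E\big[D^{-1/2}1\{y^TRy\in\mathcal A\}\big]=c_n\int_0^\infty1\{\psi(\kappa)\in\mathcal A\}\,e^{-\Phi(\kappa)/2}\frac{d\kappa}\kappa,\tag{8}$$

where $c_n=2^{-n/2}/\Gamma(n/2)$.

Next, diagonalize $\Sigma$ and apply the Cauchy–Binet formula. With $e_k(\Sigma)$ the $k$th elementary symmetric function of the eigenvalues,

$$\mathbb ED=n!\sum_{k=0}^n\frac{\lambda^{n-k}}{(n-k)!}e_k(\Sigma).$$

The sum is the coefficient of $\kappa^n$ in $e^{\lambda\kappa}\det(I+\kappa\Sigma)$, a series with nonnegative coefficients. Therefore

$$\mathbb ED\le n!\,e^{\Phi(t)}.\tag{9}$$

Stirling's formula gives $c_n^2\,n!\le Cn^{3/2}$.

*Step 2: a tail bound.* The function $x\mapsto\Phi(te^x)$ has zero derivative at 0. By (7), its second derivative is at least $me^{-|x|}$. Hence

$$\Phi(te^x)-\Phi(t)\ge \tfrac13m\min(x^2,|x|).$$

For $m\ge1$ and $0\le\eta\le1$, it follows that

$$\int_{|x|\ge\eta}e^{-\Phi(te^x)/2}dx\le Ce^{-\Phi(t)/2-m\eta^2/12}.\tag{10}$$

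Also by (7), $|\psi(te^x)-\psi(t)|\le2\eta(t\varsigma^2+\|u\|_W^2)$ for $|x|\le\eta$. For any event $E$, Hölder's inequality gives $\mathbb P(E)\le(\mathbb E D^{-1/2}1_E)^{2/3}(\mathbb ED)^{1/3}$. Combining this with (8)–(10),

$$\mathbb P\big\{|y^TRy-\psi(t)|>2\eta(t\varsigma^2+\|u\|_W^2)\big\}\le C\sqrt n\,e^{-m\eta^2/18}.\tag{11}$$

Take $\eta=8\delta$. The choice $y=Y$ proves the first claim in (a), since $v\le\omega$.

The first claim in (b) follows by taking $\varsigma=0$, polarizing, and applying a union bound to the $O(p^2)$ vectors $u/\|u\|_W\pm u'/\|u'\|_W$. Vectors with $\|u\|_W=0$ satisfy $Xu=0$ almost surely and need no argument.

*Step 3: the norm and trace of $R$.* On the event $\|R\|>108t/m$,

$$\mathbb P(z^TRz>3t\mid X)\ge\mathbb P(\chi_1^2>m/36)\ge e^{-m/36}/C.$$

By (11) with $y=z$ and $\eta=1$, that event has probability at most $C\sqrt n\,e^{-m/36}$. Thus $\|R\|=O_P(t/m)$.

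Regard $t$, $m$ and $\Psi=\Phi(t)$ as functions of $\lambda$. Differentiation gives

$$\Psi'=t,\qquad \frac{dt}{d\lambda}=-\frac{t^2}m,\qquad \frac{dm}{d\log t}=-2\operatorname{tr}(HW)\in[-2m,0].\tag{12}$$

So $t$ decreases and $m$ increases with $\lambda$, and $0\le\Psi'''\le4t^3/m^2$.

Let $g=\log D-\log n!-\Psi$. Markov's inequality applied to $D$ and to $D^{-1/2}$, using (8)–(10), shows that $g=O_P(L)$ at any deterministic penalty not smaller than $\lambda$. Moreover $g'(\lambda)=\operatorname{tr}R-t$, and on $[\lambda,\infty)$ we have $|g'''|\le2\|R\|^2\operatorname{tr}R+4t^3/m^2$. Insert $\Delta=\eta m/t$ into

$$g'(\lambda)=\frac{4g(\lambda+\Delta)-g(\lambda+2\Delta)-3g(\lambda)}{2\Delta}+O(\Delta^2\sup|g'''|).$$

This gives $\operatorname{tr}R-t=O_P\{t\delta^2/\eta+\eta^2(t+\operatorname{tr}R)\}$. With $\eta=\delta^{2/3}$ we obtain $\operatorname{tr}R/t=1+O_P(\delta^{4/3})$.

Finally, $\operatorname{Var}(z^TRz\mid X)\le2\|R\|\operatorname{tr}R=O_P(t^2/m)$, and $m^{-1/2}=o(\delta)$. This completes (a).

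*Step 4: the squared resolvent.* Take $\eta=\sqrt\delta$ and $\Delta=\eta m/t$, and let a tilde mark quantities computed at the penalty $\lambda+\Delta$. By (12), $\eta e^{-3\eta}\le\log(t/\tilde t)\le\eta$. Hence (7) gives

$$u^T(H-\tilde H)u=\eta(1+O(\eta))\|u\|_W^2,\qquad \tilde W\preceq CW.$$

The empirical difference is

$$\Delta\,u^TX^TR\tilde RXu=(1+O_P(\eta))\,\Delta\,u^TX^TR^2Xu,$$

because $\Delta\|R\|=O_P(\eta)$. By (11) at both penalties, the two differences agree up to $O_P(\delta)\|u\|_W^2$. Divide by $\eta$ and polarize as before. ∎

**Proof of Lemma 3.** Under (F), $\hat\beta$ has the law of $\beta^\circ$. Moreover

$$\operatorname{Var}\hat\omega\le4\sigma^2\|R\|\omega\le4\omega^2/m,$$

$$\Omega_{jj}=\sigma^2(1-h_j)^2x_j^TR_j^2x_j\le\sigma^2\|R_j\|\,h_j(1-h_j).$$

All the claims follow, with $\mathcal F$ trivial.

Under (G), we have $W_{jj}\le h_j(1-h_j)$ and $v\le\omega$, which give the variance bound. By Lemma 2, the ratios $\hat h_j/h_j$, $(1-\hat h_j)/(1-h_j)$ and $\hat\omega/\omega$ are $1+o_P(1)$. It therefore suffices to find $\tilde G$, centred Gaussian given some $\mathcal F$, such that

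$$
\begin{aligned}
\hat\beta_j-(H\beta^*)_j&=\tilde G_j+o_P(\delta)\sqrt{vW_{jj}},\\
\operatorname{Cov}(\tilde G_j,\tilde G_k\mid\mathcal F)&=\frac vm\big\{W_{jk}+o_P(1)\sqrt{W_{jj}W_{kk}}\big\}.
\end{aligned}\tag{13}
$$

Rescale $(X,\lambda,\beta^*)$ and then $Y$ so that $t=v=1$. Then $\Sigma(I-H)=H$.

*Step 1: removing the population residual.* Put $b=H\beta^*$ and $z=Y-Xb$. Each entry of $z$ has variance $v=1$, and its covariance with the corresponding row of $X$ is $b$. Thus $z\sim\mathcal N(0,I)$ is independent of

$$X_0=X-zb^T,$$

whose rows have covariance $\Sigma_0=\Sigma-bb^T$. Define $R_0$ and $\hat H_0$ from $X_0$, and put $H_0=\Sigma_0(I+\Sigma_0)^{-1}$ and $W_0=H_0-H_0^2$.

Eigenvalue interlacing gives $0\le\operatorname{tr}H^k-\operatorname{tr}H_0^k\le1$ for $k=1,2$. By (7), the values of $t$ and $m$ belonging to $\Sigma_0$ are then $1+O(1/m)$ and $m+O(1)$. Since $1/m=o(\delta)$, another use of (7) shows that Lemma 2 holds for $X_0$ with $(1,m,H_0,W_0)$ in place of $(t,m,H,W)$.

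*Step 2: an exact decomposition.* Let

$$\Delta=\hat\beta-b,\qquad d=b^T\Delta,\qquad r=Y-X\hat\beta=(1-d)z-X_0\Delta,\qquad \eta=z^Tr/\lambda-1.$$

The normal equations $X^Tr=\lambda\hat\beta$ become $\lambda\Delta=X_0^Tr+\lambda\eta b$. With $\xi=X_0^TR_0z$, they give

$$\Delta=(1-d)\xi+\eta(I-\hat H_0)b,\qquad r=\lambda R_0\{(1-d)z-\eta X_0b\}.\tag{14}$$

Put $\zeta=b^T\xi$, $\chi=z^TR_0z$ and $A=b^T(I-\hat H_0)b$. Multiplying the two equations in (14) by $b^T$ and $z^T$ yields

$$(1+\zeta)d-A\eta=\zeta,\qquad \chi d+(1+\zeta)\eta=\chi-1.$$

Hence, with $J=(1+\zeta)^2+A\chi$,

$$d=\frac{\zeta(1+\zeta)+A(\chi-1)}J,\qquad \eta=\frac{\chi-1-\zeta}J.$$

Let $A_0=b^T(I-H_0)b$, so that $A_0\ge\|b\|_{W_0}^2$. By Lemma 2,

$$A=A_0(1+o_P(1)),\qquad \chi=1+o_P(\delta),\qquad \zeta=O_P(\sqrt{A_0/m})=o_P(\delta)\sqrt{A_0}.$$

It follows that $J=(1+A_0)(1+o_P(1))$, and therefore

$$d=o_P(\delta),\qquad \eta=\frac{o_P(\delta)}{\sqrt{1+A_0}}.\tag{15}$$

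*Step 3: the coordinates.* Let $g=(I-H)b$ and $u_j=\mathbf e_j-g_jb$, where $\mathbf e_j$ is the $j$th basis vector. Direct multiplication shows that $(I+\Sigma_0)(I-H)\mathbf e_j=u_j$. Consequently

$$u_j^T(I-H_0)b=g_j,\qquad u_j^TW_0u_k=W_{jk}-g_jg_k.\tag{16}$$

In particular, $g_j^2$ and $\|u_j\|_{W_0}^2$ are at most $W_{jj}$. By (14),

$$\Delta_j=(1-d)u_j^T\xi+\eta\,u_j^T(I-\hat H_0)b+g_jd.$$

Apply Lemma 2(b) to $u_1,\dots,u_p,b$. It gives

$$|u_j^T(I-\hat H_0)b|\le\sqrt{W_{jj}}\,\{1+O_P(\delta)\sqrt{A_0}\}.$$

It also shows that, given $X_0$, the variables $u_j^T\xi$ are centred Gaussian with covariances

$$m^{-1}\{W_{jk}-g_jg_k+o_P(1)\sqrt{W_{jj}W_{kk}}\}.$$

Hence $u_j^T\xi=O_P(\delta)\sqrt{W_{jj}}$, and (15) yields $\Delta_j=u_j^T\xi+o_P(\delta)\sqrt{W_{jj}}$.

Take $\mathcal F=\sigma(X_0)$ and $\tilde G_j=u_j^T\xi+g_jz_0/\sqrt m$, with $z_0$ an independent standard normal variable. The added term is $o_P(\delta)\sqrt{W_{jj}}$, so (13) holds. ∎

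**Proof of Theorem 1.** The conditions imply $L\le N=o(n)$, and $0\le\ell_j\le N$ for large $n$. By Lemma 3 and Condition 2, $w_{0j}=o_P(1)$ and $w_{1j}=1-o_P(1)$. Expand (4), and use its monotonicity for large $V_j^2$. For each fixed $C$,

$$\log\frac{\pi_j}{1-\pi_j}\ \begin{cases}=V_j^2/2-\ell_j+o_P(N),&V_j^2\le CN,\\ \ge CN/2-\ell_j-o_P(N),&V_j^2>CN.\end{cases}\tag{17}$$

With probability tending to one, $\max_j|G_j|$ and $\max_j|U_j-\mu_j|$ are at most $2\sqrt N$.

In case (ii), some inactive $j$ has $V_j^2/N\to\infty$ in probability, and (17) applies. Also $\Lambda\ge\Lambda_\infty\ge\mu_j^2/2-N$. This proves (ii).

In case (i), choose $C_0\ge6$ so that $\mathcal J=\{j:|\mu_j|\le C_0\sqrt N\}$ contains every inactive index. With probability tending to one, $U_j^2$ and $V_j^2$ are at least $9N$ for all $j\notin\mathcal J$. These indices then contribute at most $pe^{-3N}\le e^{-2N}$ to $K$ and to $e^{f(U)}$. Any inactive index contributes at least $e^{-N-o_P(N)}$. We may thus discard the indices outside $\mathcal J$.

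Let $\varphi$ be bounded, with two bounded continuous derivatives, and equal to $x^2/2$ on $|x|\le C_0+2$. For $\vartheta>0$ define

$$M_\vartheta(x)=\frac1\vartheta\log\sum_{j\in\mathcal J}\exp\big[\vartheta\iota_j\{\varphi(x_j/\sqrt N)-\ell_j/N\}\big],$$

and let $M_\infty$ be the corresponding maximum. By (17) and Lemma 3,

$$N^{-1}\log K=M_N(\mu+G)+o_P(1),\qquad N^{-1}f(U)=M_N(U)+o_P(1).$$

The same holds for $\log\max_jK_j$ and $f_\infty(U)$ with $M_\infty$.

Each $M_\vartheta$ is $C/\sqrt N$-Lipschitz in the sup norm. By the Gaussian Poincaré inequality, the variance of $M_\vartheta(U)$ and the conditional variance of $M_\vartheta(\mu+G)$ are $O_P(\nu/N)=O_P(1/L)$. It remains to compare their means, for which we use the smooth maximum argument of [3].

For two Gaussian vectors with equal means and covariances differing entrywise by at most $\Delta$, Gaussian interpolation bounds the difference of the expectations of a smooth function $M$ by $\tfrac12\Delta\sup\sum_{j,k}|\partial_j\partial_kM|$. Here

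$$\sum_{j,k}|\partial_j\partial_kM_\vartheta|\le C(1+\vartheta)/N.$$

By Lemma 3 we may take $\Delta=\eta_n\nu$, with deterministic $\eta_n\to0$, on an event of probability tending to one. On that event,

$$\big|\mathbb E[M_\vartheta(\mu+G)\mid\mathcal F]-\mathbb EM_\vartheta(U)\big|\le C(1+\vartheta)\eta_n/L.$$

This is $O(\sqrt{\eta_n})$ for $\vartheta\le\vartheta_0=L/\sqrt{\eta_n}$. For $\vartheta_0<\vartheta\le\infty$, use $|M_\vartheta-M_{\vartheta_0}|\le L/\vartheta_0=\sqrt{\eta_n}$. The means therefore differ by $o_P(1)$ for both $\vartheta=N$ and $\vartheta=\infty$.

Finally,

$$-1\le f_\infty(U)/N\le f(U)/N\le C+\max_j(U_j-\mu_j)^2/N,$$

and the right side has bounded second moment. By uniform integrability, $\Lambda/N-\mathbb EM_N(U)\to0$ and $\Lambda_\infty/N-\mathbb EM_\infty(U)\to0$. This proves (i). ∎

**Proof of Theorem 2.** Pass to subsequences along which one case of Theorem 1 holds. Parts (i) and (ii) follow from (3), which also gives $1-\Pi_n\sim K$ when $K\to0$. For (iii), note that $\hat S=S^*$ when $\max_jK_j$ is below a positive constant depending on $c$, and $\hat S\ne S^*$ when it exceeds another such constant. ∎

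**Proof of Corollary 1.** Put $g_j=|U_j-\mu_j|/\sqrt\nu$, and for a set $\mathcal J$ let $\Gamma_{\mathcal J}^2=2\log\sum_{j\in\mathcal J}e^{g_j^2/2}$, with $\Gamma_{\mathcal J}\ge0$. With $\vartheta=1-1/L$,

$$\sum_{\mathcal J}e^{g_j^2/2}\le\Big(\sum_{\mathcal J}e^{\vartheta g_j^2/2}\Big)^{1/\vartheta},\qquad \mathbb Ee^{\vartheta g_j^2/2}\le\sqrt L.$$

Hence $\Gamma_{\mathcal J}^2\le2\log|\mathcal J|+o_P(L)$.

Write $\bar\mu=\max_{j\notin S^*}|\mu_j|$ and $\underline\mu=\min_{j\in S^*}|\mu_j|$. For $0\le g\le\Gamma$ and $\nu\ge1$,

$$(\bar\mu+\sqrt\nu g)^2\le(\bar\mu+\sqrt\nu\Gamma)^2-(\Gamma^2-g^2).$$

If also $\underline\mu\ge2\sqrt\nu\Gamma$, then

$$(\underline\mu-\sqrt\nu g)^2\ge(\underline\mu-\sqrt\nu\Gamma)^2+(\Gamma^2-g^2).$$

The hypotheses ensure $\underline\mu\ge2\sqrt\nu\,\Gamma_{S^*}$ with probability tending to one. Exponentiating and summing gives

$$\log\sum_{j\notin S^*}e^{U_j^2/2}\le\tfrac12(\bar\mu+\sqrt\nu\,\Gamma_{S^{*c}})^2,\qquad \log\sum_{j\in S^*}e^{-U_j^2/2}\le-\tfrac12(\underline\mu-\sqrt\nu\,\Gamma_{S^*})^2.\tag{18}$$

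Thus $f(U)\le-(2\alpha-\alpha^2)\ell+o_P(\ell)$. Since $N\asymp\ell$, Theorem 1(i) and (3) finish the proof. ∎

**Proof of Proposition 1.** It suffices to show that the conclusions of Lemma 3 persist.

(a) The law of $X$ is invariant under rotations of $\mathbb R^n$, and $V$ and $\hat a$ are invariant under a joint rotation of $X$ and $Y$. We may therefore take $\epsilon=\kappa z$, where $z$ is standard normal, $(\kappa,z)$ is independent of $X$, and $\kappa\to1$ in probability. By Lemma 2, replacing $\kappa$ by 1 changes $\hat\beta_j$ by

$$(\kappa-1)\sigma x_j^TRz=o_P(\delta)\sqrt{t\sigma^2W_{jj}},$$

and changes $\hat\omega^{1/2}$ by $o_P(\sqrt{t\sigma^2})$. As $t\sigma^2\le v\le\omega$, both changes are negligible.

(b) Let $E=\operatorname{diag}(\|x_j\|^2/n-1)$, so that $\|E\|=O_P(\sqrt{L/n})$. Rescaling changes $R$ and each $R_j$ by factors $1+O(\|E\|)$ in the semidefinite order. Hence $\hat a_j$, $\hat h_j$, $1-\hat h_j$ and $\hat\omega$ change by factors $1+o_P(1)$.

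The new ridge estimate is $(I+E)^{1/2}\tilde\beta$, where $\tilde\beta=\hat\beta-(I-\hat H)E\tilde\beta$. When $\|E\|\le1/2$, this gives $\|E\tilde\beta\|\le2\|E\hat\beta\|$. Since $\sum_{k\ne j}\hat H_{jk}^2\le\hat h_j(1-\hat h_j)$,

$$\big|\{1+(1-\hat h_j)E_{jj}\}\tilde\beta_j-\hat\beta_j\big|\le2\sqrt{\hat h_j(1-\hat h_j)}\,\|E\hat\beta\|.$$

It remains to prove $\|E\hat\beta\|^2=o_P(\omega L/n)$. Let $\mathcal J=\{k:E_{kk}^2>\sqrt L/n\}$. The chi-squared tail bound gives $\mathbb P(k\in\mathcal J)\le2e^{-\sqrt L/8}$. The indices outside $\mathcal J$ contribute at most $\|\hat\beta\|^2\sqrt L/n\le\hat\omega\sqrt L/n$.

By (13), $\hat\beta_k^2\le2(H\beta^*)_k^2+O_P(L)\,vW_{kk}/m$. Also $\|H\beta^*\|^2\le\omega$ and $\operatorname{tr}W\le m$. Markov's inequality now gives

$$\sum_{k\in\mathcal J}\hat\beta_k^2=O_P(Le^{-\sqrt L/8})\,\omega=o_P(\omega),$$

as required. ∎

**Proof of Theorem 3.** We first show that in both cases Condition 1 holds, $\ell_j=\ell+o(1)$ for a common $\ell$, and

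$$U_j=\sqrt{\nu_0}\,\big\{(1+o(1))\sqrt n\,\beta_j^*/\gamma_\lambda+z_j+o_P(\sqrt L)\big\}.\tag{19}$$

Here the $z_j$ are independent standard normal, $\gamma_\lambda\ge\gamma$, and $\nu_0\asymp\nu$. For the priors in (a), we show that $\gamma_\lambda=\gamma$, $\nu_0=1$ and $\nu\to1$. Put $h=t/(1+t)$.

*Case (I).* We have $H=hI$ and $ph<n$. Hence $m=n-ph^2\ge n(p-n)/p$, which gives Condition 1. Also

$$\omega=t\{\sigma^2+(1-h)B\},\qquad v=t\{\sigma^2+(1-h)^2B\}.$$

So (19) holds without error terms, with

$$\nu_0=\frac{nv}{m\omega},\qquad \gamma_\lambda^2=\frac{\sigma^2+(1-h)^2B}{1-ph^2/n}.$$

Since $v/\omega\ge1-h$ and $m\le2n(1-h)$, we have $\nu_0\ge1/2$.

The equation defining $\gamma$ says that

$$\gamma^2=\min_x\{\sigma^2+(1-x)^2B+x^2p\gamma^2/n\}.$$

Taking $x=h$ gives $\gamma_\lambda\ge\gamma$. For $\lambda=p\sigma^2/B$, substitution shows that $t=nB/(p\gamma^2)$. Then $h$ is the minimizer and $\omega=t\gamma^2$, so $\gamma_\lambda=\gamma$ and $\nu_0=1$.

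*Case (II).* Rescale so that $\theta=1$. Then $0\preceq H-hI\preceq P$ and $\operatorname{tr}P\le\varrho=o(n)$. The equation for $t$ gives

$$h\sim t\sim n/(p+\lambda)\asymp n/p,\qquad m\sim n.$$

Furthermore,

$$P_{jj}\le\varrho/p=o(t),\qquad \beta^{*T}P\beta^*\le sB\varrho/p=o(tB).$$

Hence $h_j\sim t$, $a_j\sim\lambda t$ and $\omega\sim v\sim t\gamma^2$. By the Cauchy–Schwarz inequality,

$$|(H\beta^*)_j-h\beta_j^*|\le\varrho\sqrt{sB}/p=o\big(t\sqrt{BL/n}\big).$$

Write $\beta^\circ=H\beta^*+\sqrt{v/m}\,W^{1/2}z$ with $z\sim\mathcal N(0,I_p)$. We have $W^{1/2}=\sqrt{h(1-h)}\,I+PQP$ with $\|Q\|\le1$, and $(PQPz)_j$ has variance at most $P_{jj}=o(t)$. This proves (19) with $\nu_0=1$, $\nu\to1$ and $\gamma_\lambda=\gamma$.

In both cases $\max_{j\notin S^*}|\mu_j|=o(\sqrt{\nu L})$, so Theorem 1(i) applies. Since $\log(p-s)\sim L$, (19) gives

$$\max_{j\notin S^*}U_j^2/2=\nu_0L(1+o_P(1)).\tag{20}$$

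*Part (a).* By (18) and (20), the inactive indices contribute $e^{-\alpha L+o_P(L)}$ to $e^{f(U)}$. By (18), the active indices contribute at most $e^{(1+\alpha)L-(1+\alpha)^2L+o_P(L)}$. So $\Lambda=-\alpha L+o(L)$, and Theorem 2(i) applies.

*Part (b).* By symmetry take $\beta_j^*\ge0$. For $j\in S^*$, the event

$$|\sqrt n\beta_j^*/\gamma_\lambda+z_j|\le(1-\alpha/2)\sqrt{2L}$$

occurs whenever

$$-(1-\alpha/2)\sqrt{2L}\le z_j\le\alpha\sqrt{L/2}-(1-\alpha)\sqrt{2\log s}.$$

This interval has probability tending to one if $s$ is bounded, and probability much larger than $1/s$ if $s\to\infty$. So, with probability tending to one, the event occurs for some active $j$. Together with (20), this yields

$$f_\infty(U)\ge\max\{\nu_0L-\ell,\ \ell-(1-\alpha/2)^2\nu_0L\}-o_P(N).$$

The maximum is at least a positive constant times $\ell+\nu_0L\asymp N$. Hence $\liminf\Lambda/N\ge\liminf\Lambda_\infty/N>0$, and Theorem 2 completes the proof. ∎
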